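# The cost of small stepsizes in the two-metric projection method

Claude

*Autonomous unpublished manuscript*

## 1 Abstract

Bertsekas' two-metric projection method treats a variable as active when it is within a width of at most $\delta$ of its bound and the gradient pushes it outwards. Wu and Xie take $\delta$ equal to the tolerance $\epsilon$, state an $\mathcal O(\epsilon^{-3})$ iteration bound for nonconvex problems, and introduce a scaling to reach $\mathcal O(\epsilon^{-2})$. We first show that, under their assumptions, the unscaled method already stops in $\mathcal O(\epsilon^{-2})$ iterations.

We then determine its dimension-free worst-case complexity for all $0<\delta\le\epsilon$, when the step acceptance parameter is below the backtracking parameter and each metric has condition number at most $\kappa$. Below an explicit threshold on $\kappa$, the complexity is $\Theta(\epsilon^{-2}(1+\log(\epsilon/\delta))^d)$, where $d\in\{0,\dots,8\}$ is an explicit step function of $\kappa$. Above the threshold it is $\Theta(1/(\epsilon\delta))$. At most nine values of $\kappa$ are excluded. The lower bounds need a large enough Lipschitz constant, and the logarithmic ones let the scale of the metrics vary by one backtracking factor.

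## 2 Introduction

We consider the two-metric projection method [1] for
$$\min f(x)\quad\text{subject to}\quad x\ge0,\tag{1}$$
where $f:\mathbb R^n\to\mathbb R$ has a Lipschitz gradient and $f\ge f_{\rm low}$ on the feasible set. Wu and Xie [2] state that the method finds an approximate first-order point in $\mathcal O(\epsilon^{-3})$ iterations. They attribute the gap to the optimal order $\epsilon^{-2}$ to small stepsizes, which arise when a variable just outside the active set reaches its bound.

We determine how much these small stepsizes cost. In [2], the number $\epsilon$ is both the tolerance and the width of the active set. With that choice, small stepsizes cost only a constant factor (Theorem 1). They matter when the width $\delta$ is much smaller than $\epsilon$.

Let $\sigma<\beta$ be the step acceptance and backtracking parameters, and let $\kappa$ bound the condition number of each metric. Define
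$$\tau\triangleq\frac{1-\sigma}{1-\beta}>1,\quad K\triangleq\frac{\kappa+1}{2\sqrt\kappa},\quad K_1\triangleq2\tau-1,\quad K_j\triangleq\sqrt{j\tau^2+\frac{j(\tau-1)^2}{j-1}}\ \ (j\ge2).$$
Let $d$ be the number of indices $j$ with $K_j<K$. For small $\epsilon$ and $0<\delta\le\epsilon$, Theorems 1–3 show that the worst-case number of iterations is
$$N(\epsilon,\delta)=\begin{cases}\Theta\big(\epsilon^{-2}(1+\log(\epsilon/\delta))^d\big)&\text{if }K<2\tau+1\text{ and }K\notin\{K_1,K_2,\dots\},\\[2pt] \Theta\big(1/(\epsilon\delta)\big)&\text{if }K>2\tau+1.\end{cases}\tag{2}$$
The lower bounds assume a large enough Lipschitz constant. Those with logarithms also assume that the uniform eigenvalue bounds on the metrics satisfy $\lambda_{\max}/\lambda_{\min}\ge\kappa/\beta$.

For $\sigma=10^{-4}$ and $\beta=1/2$, with $\mathcal L=1+\log(\epsilon/\delta)$ and rounded thresholds, (2) reads as follows.

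| $\kappa$ | below 34.0 | 34.0–38.0 | 38.0–52.0 | 52.0–67.3 | 67.3–83.0 | 83.0–98.0 | above 98.0 |
|---|---|---|---|---|---|---|---|
| order of $\epsilon^2N$ | $1$ | $\mathcal L$ | $\mathcal L^2$ | $\mathcal L^3$ | $\mathcal L^4$ | $\mathcal L^5$ | $\epsilon/\delta$ |

Bertsekas [1] introduced the positive width to prevent zigzagging and proved asymptotic convergence. A later paper of Wu and Xie [3] proves convergence of an $\ell_1$-norm version with a positive width. Complexity bounds are known for modified methods whose active sets have width $\sqrt\epsilon$ and ignore the sign of the gradient. Xie and Wright [4] obtain $\mathcal O(\epsilon^{-3/2})$ with a Lipschitz Hessian. Smee and Roosta [5] obtain $\mathcal O(\epsilon^{-2})$ with a Lipschitz gradient, which is the closest result to Theorem 1, although their stopping test allows gradient entries as low as $-\sqrt\epsilon$.

The lower bound $\epsilon^{-2}$ is known without constraints [6], and we borrow from [7] the idea of prescribing a run and fitting a function to it. A threshold depending on the Armijo parameter appears in [8], for the gradient method on a nonsmooth function. We know of no published lower bound for two-metric projection in terms of $\delta$.

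## 3 First-order optimal point

Superscripts denote components, $\|\cdot\|$ is the Euclidean norm, and $s_+=\max\{s,0\}$. We use the optimality measure of [2].

**Definition 1.** For $x\ge0$, let $S$ be the diagonal matrix with $S[i,i]=\min\{x^i,1\}$ if $\nabla_if(x)>0$, and $S[i,i]=1$ otherwise. The point $x$ is *$\epsilon$-1o* if $\|S\nabla f(x)\|\le\epsilon$.

The other requirement in [2], that $\nabla_if(x)\ge-\epsilon$ for all $i$, follows from this one.

## 4 Two-metric projection

Let $\mathcal P$ be the projection onto $\{x\ge0\}$, and let $M$ be a fixed diagonal matrix with diagonal entries at least $M_{\min}>0$. Write $g_k\triangleq\nabla f(x_k)$ and
$$\omega_k\triangleq\|x_k-\mathcal P(x_k-Mg_k)\|,\qquad \delta_k\triangleq\min\{\delta,\omega_k\},\qquad I_k^+\triangleq\{i\mid x_k^i\le\delta_k,\ g_k^i>0\}.$$
Let $I_k^-$ be the complement of $I_k^+$. The metric $D_k$ is symmetric positive definite, with $D_k[i,j]=0$ whenever $i\in I_k^+$ and $j\ne i$. Put $p_k\triangleq D_kg_k$, $x_k(\alpha)\triangleq\mathcal P(x_k-\alpha p_k)$ and
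$$A_k\triangleq\sum_{i\in I_k^-}g_k^ip_k^i,\qquad B_k(\alpha)\triangleq\sum_{i\in I_k^+}g_k^i\big(x_k^i-x_k^i(\alpha)\big)\ge0.$$

> **Algorithm 1** (Two-metric projection).
>
> **Input:** $\epsilon,\delta,\sigma,\beta\in(0,1)$ and $x_0\ge0$. Set $k=0$.
>
> **While** $x_k$ is not $\epsilon$-1o, let $\alpha_k$ be the largest $\alpha\in\{1,\beta,\beta^2,\dots\}$ with
> $$f(x_k)-f(x_k(\alpha))\ge\sigma\big(\alpha A_k+B_k(\alpha)\big),\tag{3}$$
> set $x_{k+1}=x_k(\alpha_k)$, and increase $k$ by one.

For $\delta=\epsilon$ this is Algorithm 1 of [2].

**Assumption 1.** The gradient is $L$-Lipschitz and $f(x_0)-f_{\rm low}\le\Delta$. For all $k$, we have $\|g_k\|\le G$ and $\lambda_{\min}I\preceq D_k\preceq\lambda_{\max}I$, and $D_k$ has condition number at most $\kappa$, where $\kappa\le\lambda_{\max}/\lambda_{\min}$.

With $\kappa=\lambda_{\max}/\lambda_{\min}$ these are the assumptions of [2]. We denote by $N(\epsilon,\delta)$ the supremum of the number of iterations over all dimensions and all runs that satisfy Assumption 1. Implied constants may depend on $\sigma,\beta,M_{\min}$ and the constants of Assumption 1, but not on $n$, $\epsilon$ or $\delta$.

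Let $\Pi_k$ set the entries in $I_k^+$ to zero, and let $v_k\triangleq\Pi_kg_k$. Then $\Pi_kp_k=D_kv_k$ and $A_k=v_k^TD_kv_k$.

**Lemma 1.** *Suppose that $x_k$ is not $\epsilon$-1o, and let $\alpha>0$.*

(a) $\|x_k(\alpha)-x_k\|^2\le\alpha\lambda_{\max}(\alpha A_k+B_k(\alpha))$.

(b) $\alpha A_k+B_k(\alpha)\ge\min\{\epsilon,\alpha\lambda_{\min}\epsilon^2\}$.

(c) *If $\alpha\le(1-\sigma)/(L\lambda_{\max})$ violates (3), then*
$$\sum_{i:\,v_k^i>0}v_k^i(\alpha p_k^i-x_k^i)_+>\Big(1-\sigma-\frac{L\lambda_{\max}\alpha}{2}\Big)\alpha A_k.$$

(d) *If $\delta_k=\omega_k$, then $M_{\min}\|v_k\|\le\omega_k$.*

*Proof.* We omit the index $k$.

(a) This estimate is as in [2]. The entries in $I^-$ contribute at most $\alpha^2\|Dv\|^2\le\alpha^2\lambda_{\max}A$. For $i\in I^+$ we have $0\le x^i-x^i(\alpha)\le\alpha\lambda_{\max}g^i$, so these entries contribute at most $\alpha\lambda_{\max}B(\alpha)$.

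(b) Let $a=Sg$. Then $\alpha A\ge\alpha\lambda_{\min}\sum_{I^-}(a^i)^2$. For $i\in I^+$,
$$g^i\min\{x^i,\alpha p^i\}\ge\min\{a^i,\alpha\lambda_{\min}(a^i)^2\}\ge(a^i)^2\min\{1/\|a\|,\alpha\lambda_{\min}\}.$$
Sum these bounds and use $\|a\|>\epsilon$.

(c) Let $E$ be the left-hand side. Since $x^i-x^i(\alpha)=\alpha p^i-(\alpha p^i-x^i)_+$, we have $g^T(x-x(\alpha))\ge\alpha A+B(\alpha)-E$. By (a) and Lipschitz continuity,
$$f(x)-f(x(\alpha))\ge(1-L\lambda_{\max}\alpha/2)(\alpha A+B(\alpha))-E.$$
Combine this with the failure of (3) and $B(\alpha)\ge0$.

(d) Let $i\in I^-$. If $g^i\le0$, the $i$th entry of $x-\mathcal P(x-Mg)$ is $M[i,i]g^i$. If $g^i>0$, that entry is $\min\{x^i,M[i,i]g^i\}\le\omega<x^i$, so it again equals $M[i,i]g^i$. ∎

**Theorem 1.** *Let $\bar\alpha\triangleq\min\{1,\beta(1-\sigma)/(L\lambda_{\max}),\beta M_{\min}/\lambda_{\max}\}$. Under Assumption 1, every iteration satisfies*
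$$f(x_k)-f(x_{k+1})\ge\sigma\min\Big\{\epsilon,\ \bar\alpha\lambda_{\min}\epsilon^2,\ \frac{\beta\lambda_{\min}}{\lambda_{\max}}\,\epsilon\delta\Big\}.\tag{4}$$
*Hence $N(\epsilon,\delta)=\mathcal O\big(1/(\epsilon\min\{\epsilon,\delta\})\big)$. In particular, $N(\epsilon,\epsilon)=\mathcal O(\epsilon^{-2})$.*

*Proof.* If $v_k^i>0$ then $x_k^i>\delta_k$. The sum in Lemma 1(c) therefore vanishes for small $\alpha$, so the line search terminates. If $\alpha_k\ge\bar\alpha$, Lemma 1(b) gives (4).

Otherwise $\alpha_k/\beta$ was rejected. By Lemma 1(c), some $i\in I_k^-$ has $\alpha_kp_k^i/\beta>x_k^i>\delta_k$. Thus
$$\alpha_k\|v_k\|>\beta\delta_k/\lambda_{\max}.$$
If $\delta_k=\omega_k$, Lemma 1(d) would give $\alpha_k>\bar\alpha$. So $\delta_k=\delta$. If $\|v_k\|\ge\epsilon$, then (4) follows from $A_k\ge\lambda_{\min}\|v_k\|^2$. If $\|v_k\|<\epsilon$, then $\alpha_k\epsilon>\beta\delta/\lambda_{\max}$, and (4) follows from Lemma 1(b). ∎

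**Remark 1.** The proof of (4) uses neither $G$ nor $\Delta$. When $\delta=\epsilon$, the stepsize can be small only if $\|v_k\|$ is large, and the two effects cancel.

## 5 Two-metric projection with a narrow active set

In this section $\sigma<\beta$ and $0<\delta\le\epsilon$. Define
$$F(m)\triangleq\frac{\tau^2}{m}+\frac{(\tau-1)^2}{1-m},\qquad 0<m<1.$$
This function decreases up to $m=\tau/(2\tau-1)>1/2$, where it attains its minimum $(2\tau-1)^2$. Therefore $K_1<K_2<\cdots$ and
$$K_j^2=\min\{F(m)\mid 0<m<1,\ m\le1/j\}.\tag{5}$$

We will see that a very small step requires a set of variables whose distance from the boundary is comparable to the step. This set must carry a fraction $m$ of $\|v_k\|^2$ with, essentially, $F(m)\le K^2$. The exponent $d$ is the number of disjoint sets of this size that can exist at once.

The first lemma describes the directions that a metric can produce.

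**Lemma 2.** (a) *If $D\succ0$ has condition number at most $\kappa$, then $\|v\|\|Dv\|\le Kv^TDv$.*

(b) *Let $g,p\ne0$ satisfy $\|g\|\|p\|\le Kg^Tp$, and let $s=\|p\|/\|g\|$. Then $p=Dg$ for a symmetric $D$ with spectrum in $[s/\sqrt\kappa,s\sqrt\kappa]$.*

*Proof.* Part (a) is the Kantorovich inequality $(y^TDy)(y^TD^{-1}y)\le K^2\|y\|^4$ [9], with $y=D^{1/2}v$.

For (b), take $D=sI$ if $g$ and $p$ are parallel. Otherwise choose $r\in(1,\sqrt\kappa]$ so that the cosine of their angle is $2/(r+1/r)$. The matrix $\operatorname{diag}(1/r,r)$ maps $(\sqrt r,1/\sqrt r)$ to $(1/\sqrt r,\sqrt r)$. These two vectors have equal norms and form that same angle. Transfer the matrix to $\operatorname{span}\{g,p\}$ by an isometry, extend it by the identity, and multiply by $s$. ∎

### 5.1 Upper bound

We isolate the counting argument. In its application, $w_k$ measures the length of a step, $\eta_k$ records scaled distances to the boundary, and $\mu$ weights each variable by its squared gradient entry.

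**Lemma 3.** *Let $\mu$ be a measure of total mass at most one on a finite set. Let $\eta_0,\dots,\eta_T$ be nonnegative functions on this set, and let $w_0,\dots,w_{T-1}>0$. Write $\Phi_s(\eta)=\int\min\{\eta,s\}\,d\mu$. Suppose that $R\ge1$, $\gamma>0$, an integer $d\ge0$ and $m_0>1/(d+1)$ satisfy, for all $k<T$:*

(H1) $\|\eta_{k+1}-\eta_k\|_{L^2(\mu)}\le Rw_k$;

(H2) $\mu\{w_k/R\le\eta_k\le Rw_k\}\ge m_0$;

(H3) $\Phi_s(\eta_{k+1})\le\Phi_s(\eta_k)-\gamma w_k$ *for all* $s\ge Rw_k$.

*Then $T\le C\big(1+\log(\sum_kw_k/\min_kw_k)\big)^d$, where $C$ depends only on $R,\gamma,d,m_0$.*

*Proof.* Write $W(a,b)=\sum_{a\le k<b}w_k$. By (H1) and Chebyshev's inequality,
$$\mu\{|\eta_j-\eta_a|\ge\xi\}\le R^2W(a,j)^2/\xi^2\qquad(a\le j,\ \xi>0).\tag{6}$$
Fix $m_1\in(1/(d+1),m_0)$. We first find a constant $\Gamma_0$ such that
$$\mu\{W(a,b)/\Gamma_0\le\eta_a\le\Gamma_0W(a,b)\}\ge m_1\qquad\text{for all }a<b.\tag{7}$$

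Choose $Q\ge1$ with $4R^4/Q^2\le m_0-m_1$. Let $k$ be the last index in $[a,b)$ with $w_k\ge QW(a,k)$. It exists because $k=a$ qualifies. By (H2) and (6) with $\xi=w_k/(2R)$,
$$\mu\{w_k/(2R)\le\eta_a\le2Rw_k\}\ge m_1.$$
Since $w_k\le W(a,b)$, it remains to bound $W(a,b)/w_k$ from above.

Let $h\in[2w_k,W(a,b)]$, and let $j\le b$ be the largest index with $W(a,j)\le h$. Since $W(a,k+1)\le2w_k$, we have $j>k$. Either $j=b$ and $W(a,j)=h$, or $h<W(a,j+1)\le2QW(a,j)$ by the choice of $k$. Summing (H3) with $s=Rh$ therefore gives
$$\frac{\gamma h}{2Q}\le\Phi_{Rh}(\eta_a)-\Phi_{Rh}(\eta_j).$$
For $\Lambda\ge2R$, we split the right-hand side into three parts.

- The set $\{\eta_a\le h/\Lambda\}$ contributes at most $h/\Lambda$.
- A point with $\eta_a\ge\Lambda h$ contributes only if $|\eta_j-\eta_a|\ge\Lambda h/2$. By (6), such points contribute at most $4R^3h/\Lambda^2$.
- The remaining points contribute at most $Rh\,\mu\{h/\Lambda<\eta_a<\Lambda h\}$.

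Fix $\Lambda$ with $1/\Lambda+4R^3/\Lambda^2\le\gamma/(4Q)$. Then
$$\mu\{h/\Lambda<\eta_a<\Lambda h\}\ge\gamma/(4QR).$$
For $h=2w_k\Lambda^{2i}$, $i=0,1,\dots$, these sets are disjoint. So at most $4QR/\gamma$ of these values lie in $[2w_k,W(a,b)]$. Hence $W(a,b)\le2w_k\Lambda^{8QR/\gamma}$, which proves (7).

Next, put $\Gamma=2\Gamma_0^2$. A *chain of length $j$* in $[a,b)$ consists of indices $a\le a'<b_1<\dots<b_j\le b$ with $W(a',b_{i+1})\ge\Gamma W(a',b_i)$ for $i<j$. By (7), such a chain gives $j$ disjoint sets of mass at least $m_1$. There is therefore no chain of length $d+1$.

Let $n_j$ be the largest size of an interval with no chain of length $j+1$. Then $n_0=0$ and $T\le n_d$. Consider a nonempty interval $[a,b)$ with no chain of length $j+1$, where $j\ge1$. Let $c\in[a,b)$ be the largest index with $W(a,c)\le W(a,b)/(1+\Gamma)$. Since $W(c,b)\ge\Gamma W(a,c)$, every chain in $[a,c)$ can be extended by $b$. Thus $c-a\le n_{j-1}$.

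Deleting $a,\dots,c$ multiplies the total weight of the interval by at most $\Gamma/(1+\Gamma)$. Repeating the deletion empties the interval in at most
$$U=1+(1+\Gamma)\log\Big(\sum_kw_k\big/\min_kw_k\Big)$$
rounds. So $n_j\le U(n_{j-1}+1)$, and $T\le(2U)^d$. ∎

**Theorem 2.** *Let $\sigma<\beta$, and let $d\ge0$ be an integer with $K<\min\{K_{d+1},2\tau+1\}$. Then, for $0<\delta\le\epsilon$,*
$$N(\epsilon,\delta)=\mathcal O\big(\epsilon^{-2}(1+\log(\epsilon/\delta))^d\big).$$

*Proof.* By Theorem 1 we may assume that $\delta\le\frac\epsilon2\min\{1/G,M_{\min}\}$. Consider a run of $N$ iterations. For $k<N$ we have $\epsilon<\|S_kg_k\|\le\|v_k\|+\delta G$, so $\|v_k\|>\epsilon/2$. Lemma 1(d) then excludes $\omega_k\le\delta$, so $\delta_k=\delta$.

*Step 1: we divide the run into $\mathcal O(\epsilon^{-2})$ epochs on which $v_k$ is nearly constant.*

Let $\Delta_k=f(x_k)-f(x_{k+1})$. By (3) and Lemma 1(a),
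$$\Delta_k\ge\sigma\alpha_k\lambda_{\min}\|v_k\|^2,\qquad\|x_{k+1}-x_k\|^2\le\alpha_k\lambda_{\max}\Delta_k/\sigma.$$
With $C_1=4L\sqrt{\lambda_{\max}/\lambda_{\min}}/\sigma$, it follows that
$$\alpha_k=\mathcal O(\Delta_k/\epsilon^2),\qquad\|g_{k+1}-g_k\|\le C_1\|v_k\|\Delta_k/\epsilon^2.\tag{8}$$

An active variable does not increase, so it leaves the active set only when its gradient entry becomes nonpositive. Let $a\le k<N$ and $i\in I_k^-$. If $i\in I_a^-$, then $v_k^i-v_a^i=g_k^i-g_a^i$. If $i\in I_a^+$, then $v_a^i=0$ and $g_j^i\le0<g_a^i$ for some $j\in(a,k]$. In both cases $|v_k^i-v_a^i|\le\sum_{a\le j<k}|g_{j+1}^i-g_j^i|$. Hence
$$\|v_k-\Pi_kv_a\|\le\sum_{a\le j<k}\|g_{j+1}-g_j\|.\tag{9}$$

Define $\Psi_k=\log\|v_k\|+(C_1+1)f(x_k)/\epsilon^2$ for $k<N$. By (8) and (9),
$$\Psi_{k+1}\le\Psi_k-\Delta_k/\epsilon^2.$$
Also $\Psi_0-\Psi_{N-1}\le\log(2G/\epsilon)+(C_1+1)\Delta/\epsilon^2$.

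Let $\zeta\in(0,1)$ be a small constant, fixed at the end of the proof. Until then, implied constants do not depend on $\zeta$. An *epoch* is a maximal set of indices with the same value of $\lfloor\Psi_k/\zeta^2\rfloor$. Epochs are intervals, and there are $\mathcal O(\zeta^{-2}\epsilon^{-2})$ of them.

Fix an epoch $\{a,\dots,b\}$ with $a<b$. Then $\sum_{a\le k<b}\Delta_k\le\zeta^2\epsilon^2$. By the definition of $\Psi_k$, we have $\|v_k\|=(1+\mathcal O(\zeta^2))\|v_a\|$ throughout the epoch. By (8) and (9), $\|v_k-\Pi_kv_a\|=\mathcal O(\zeta^2)\|v_a\|$. Consequently
$$\|v_a-\Pi_kv_a\|^2=\|v_a\|^2-\|\Pi_kv_a\|^2=\mathcal O(\zeta^2)\|v_a\|^2.$$
Writing $e_k=v_k/\|v_k\|$ and $e=e_a$, we obtain
$$\|e_k-e\|=\mathcal O(\zeta)\quad(a\le k\le b),\qquad\alpha_k=\mathcal O(\zeta^2)\quad(a\le k<b).\tag{10}$$

*Step 2: we find the variables that make a step small.*

Fix $k\in[a,b)$. Put $w_k=\alpha_kA_k/\|v_k\|$ and $u=\alpha_kD_kv_k/w_k$. Then $e_k^Tu=1$, and $\|u\|\le K$ by Lemma 2(a). So $e^Tu=1+\mathcal O(\zeta)$.

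By (10), the stepsize $\alpha_k/\beta$ was rejected and Lemma 1(c) applies to it. With $\mathcal C=\{i\mid e_k^i>0,\ \beta x_k^i<w_ku^i\}$, this gives
$$\sum_{i\in\mathcal C}e_k^i\big(u^i-\beta x_k^i/w_k\big)\ge1-\sigma-\mathcal O(\zeta^2).$$
If $i\in\mathcal C$ and $x_{k+1}^i\le\delta$, then $e_{k+1}^i\le0<e_k^i$. By Cauchy–Schwarz, these indices contribute at most $K\|e_k-e_{k+1}\|=\mathcal O(\zeta)$.

Let $\mathcal C'$ be the rest of $\mathcal C$. On $\mathcal C'$ we have
$$x_{k+1}^i=x_k^i-w_ku^i>\delta,\qquad w_ku^i<x_k^i<w_ku^i/\beta.\tag{11}$$
Each term indexed by $\mathcal C'$ is thus at most $(1-\beta)e_k^iu^i$. Using (10), we get $\sum_{\mathcal C'}e^iu^i\ge\tau-\mathcal O(\zeta)$.

Let $J=\{i\in\mathcal C'\mid\zeta u^i\le e^i\le u^i/\zeta\}$. On $\mathcal C'\setminus J$ we have $e^iu^i\le\zeta((u^i)^2+(e^i)^2)$. Therefore
$$\sum_{i\in J}e^iu^i\ge\tau-\mathcal O(\zeta),\qquad\sum_{i\notin J}e^iu^i\le-(\tau-1)+\mathcal O(\zeta).\tag{12}$$

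*Step 3: we apply Lemma 3.*

On the set $\{i\mid e^i>0\}$, define $\mu\{i\}=(e^i)^2$ and $\eta_k^i=\max\{x_k^i,\delta\}/e^i$. Let $R=\max\{K,1/(\beta\zeta)\}$.

The entry $\eta_k^i$ does not change in step $k$ if $i$ is active. Otherwise $x_k^i$ changes by at most $w_k|u^i|$. This gives (H1).

By (11), $w_k/R\le\eta_k\le Rw_k$ on $J$. Let $m=\mu(J)$. For small $\zeta$, (12) shows that $0<m<1$. Applying Cauchy–Schwarz to each sum in (12) gives
$$K^2\ge\|u\|^2\ge(1-\mathcal O(\zeta))F(m).$$
Since $K<K_{d+1}$, continuity and (5) give an $m_0>1/(d+1)$, independent of $\zeta$, with
$$\inf\{F(m')\mid0<m'<1,\ m'\le m_0\}>K^2.$$
For small $\zeta$ we conclude that $m>m_0$, which is (H2).

Let $s\ge Rw_k$. By (11) and (12), the indices in $J$ lower $\Phi_s$ by at least $w_k(\tau-\mathcal O(\zeta))$. The other indices raise it by at most
$$w_k\sum_i(-e^iu^i)_+=\frac{w_k}{2}\Big(\sum_i|e^iu^i|-e^Tu\Big)\le w_k\Big(\frac{K-1}{2}+\mathcal O(\zeta)\Big).$$
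For small $\zeta$, (H3) holds with $\gamma=(2\tau+1-K)/4>0$.

Now fix $\zeta$ small enough for all of the above. Since $J\neq\emptyset$, (11) gives $w_k>\beta\delta/K$. Moreover,
$$\sum_{a\le k<b}w_k\le\sum_{a\le k<b}\frac{\Delta_k}{\sigma\|v_k\|}\le\frac{2\epsilon}{\sigma}.$$
Lemma 3 yields $b-a=\mathcal O((1+\log(\epsilon/\delta))^d)$. Multiplying $b-a+1$ by the number of epochs completes the proof. ∎

### 5.2 Lower bounds

Our examples use one mechanism to force a prescribed stepsize. Given $t>\tau$, fix $\rho>0$ with
$$t\big(1-(1+\rho)\beta\big)>1-\sigma.\tag{13}$$

**Lemma 4.** *Let $I_k^+=\emptyset$ and $\alpha\in\{1,\beta,\beta^2,\dots\}$. Suppose that some index $j$ satisfies*
$$x_k^j=(1+\rho)\alpha p_k^j>0,\qquad g_k^jp_k^j=tA_k,\qquad p_k^i\le0\quad(i\ne j).$$
*Suppose also that $f(x_k(\alpha'))\ge f(x_k)+g_k^T(x_k(\alpha')-x_k)$ for $\alpha\le\alpha'\le1$, with equality at $\alpha'=\alpha$. Then $x_{k+1}=x_k-\alpha p_k$.*

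*Proof.* At $\alpha$ the projection has no effect. The decrease is $\alpha A_k$, so (3) holds. At $\alpha'\in[\alpha/\beta,1]$, only variable $j$ is projected. The decrease is at most
$$\alpha'A_k-tA_k\big(\alpha'-(1+\rho)\alpha\big)\le\alpha'A_k\big(1-t(1-(1+\rho)\beta)\big)<\sigma\alpha'A_k.$$
Thus every larger trial stepsize is rejected. ∎

**Theorem 3.** *Let $\sigma<\beta$. There is an $L_0$, depending only on $\sigma,\beta,\kappa,\lambda_{\min}$, such that the following holds for $L\ge L_0$, all sufficiently small $\epsilon$, and $0<\delta\le\epsilon$.*

(a) $N(\epsilon,\delta)=\Omega(\epsilon^{-2})$.

(b) *If $K>2\tau+1$, then $N(\epsilon,\delta)=\Omega(1/(\epsilon\delta))$, even for convex functions of three variables.*

(c) *If $d\ge1$, $K>K_d$ and $\lambda_{\max}/\lambda_{\min}\ge\kappa/\beta$, then $N(\epsilon,\delta)=\Omega(\epsilon^{-2}(1+\log(\epsilon/\delta))^d)$, even for functions of $d+2$ variables.*

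*Proof.* Put $\lambda=\lambda_{\min}\sqrt\kappa$. The metric $\lambda I$ is always allowed. When $I_k^+=\emptyset$, Lemma 2(b) allows any direction $p$ with $\|g_k\|\|p\|\le Kg_k^Tp$ and $\|p\|/\|g_k\|=\lambda$. In case (c), this last ratio may be anywhere in $[\lambda,\lambda/\beta]$.

Let $\bar z=\Delta/(4\epsilon)$. Choose a smooth convex $H$ that equals $-2\epsilon z$ for $z\le\bar z$, is constant for $z\ge\bar z+\epsilon$, and has $H''$ bounded by an absolute constant. Then $H(z)\ge-2\epsilon z$ and $H\ge-\Delta/2-2\epsilon^2$.

Each function below is $H(z)$ plus a term that is nonnegative on the feasible set. Each has $f(x_0)=\mathcal O(\epsilon^2)$, gradient $\mathcal O(\epsilon)$, and Hessian bounded in terms of $\sigma,\beta,\kappa,\lambda_{\min}$. So Assumption 1 holds. At every iterate that we count, $\partial f/\partial z\le-2\epsilon$, so the algorithm does not stop.

**(a)** Take $f=H$, $z_0=0$ and $D_k=\lambda$. Unit stepsizes are accepted, and $z$ increases by $2\lambda\epsilon$ in each of the first $\lfloor\bar z/(2\lambda\epsilon)\rfloor$ iterations.

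By (a), we may assume in (b) and (c) that $\delta/\epsilon$ is below a small constant.

**(b)** Choose $t\in(\tau,(K-1)/2]$, and let
$$f(y^1,y^2,z)=2\epsilon\sqrt t\,(y^1+y^2)+H(z).$$
For $z\le\bar z$ the gradient is $g=2\epsilon(\sqrt t,\sqrt t,-1)$. The two directions $p_\pm=2\lambda\epsilon(\pm\sqrt t,\mp\sqrt t,-1)$ are allowed, because
$$\|p_\pm\|=\lambda\|g\|,\qquad g^Tp_\pm=4\lambda\epsilon^2,\qquad\|g\|\|p_\pm\|=(2t+1)g^Tp_\pm.$$
Let $\alpha$ be the smallest power of $\beta$ for which $h=2\lambda\epsilon\sqrt t\,\alpha$ satisfies $\rho h>\delta$. Then $\alpha\le1$ and $h\le\delta/(\beta\rho)$.

Start at $((1+\rho)h,\rho h,0)$ and alternate $p_+$ and $p_-$. The active set is empty. By convexity, Lemma 4 applies as long as the new value of $z$ is at most $\bar z$. Each step exchanges $y^1$ and $y^2$ and increases $z$ by $h/\sqrt t=\mathcal O(\delta)$. This continues for $\Omega(\bar z/\delta)$ iterations.

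**(c)** By (5) and continuity, there are $m\in(0,1/d)$ and $t>\tau$ with
$$\frac{t^2}{m}+\frac{(t-1)^2}{1-m}<K^2.$$
Define the unit vector $e=(\sqrt m,\dots,\sqrt m,\sqrt{1-dm})\in\mathbb R^{d+1}$. For $1\le j\le d$, define $u_j\in\mathbb R^{d+1}$ by
$$u_j^j=\frac{t}{\sqrt m},\qquad u_j^i=-\frac{(t-1)e^i}{1-m}\quad(i\ne j).$$
Then $e^Tu_j=1$, $e^ju_j^j=t$ and $\|u_j\|<K$. Fix $b>0$ with $\sqrt{1+4/b^2}\,\|u_j\|\le K$ for all $j$.

*Step 1: a long sequence of moves.* For a positive vector $y$, let *move $j$* be the map
$$y\mapsto y-\frac{y^j}{(1+\rho)u_j^j}\,u_j.$$
It decreases $e^Ty$, multiplies $y^j$ by $\rho/(1+\rho)$, and adds a fixed positive multiple of $y^j$ to every other entry. So there is a constant $q\in(0,1)$ such that, after move $j$, every entry is at least $q$ times the old $y^j$.

Suppose that all entries exceed $\delta$ and that $y^j>\delta q^{-\ell}$. We claim that $T_j(\ell)=\sum_{i=1}^j\binom\ell i$ moves with indices at most $j$ can be made while all entries stay above $\delta$. There is nothing to do if $j=0$ or $\ell=0$. Otherwise, argue by induction as follows.

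1. Make move $j$. Now all entries exceed $\delta q^{-(\ell-1)}$.
2. Make $T_{j-1}(\ell-1)$ moves with indices below $j$. These do not decrease $y^j$.
3. Make $T_j(\ell-1)$ further moves.

The claim follows from $T_j(\ell)=1+T_{j-1}(\ell-1)+T_j(\ell-1)$, which is the recursion of the classical egg-dropping puzzle.

Start from $y_*=\nu\epsilon(1,\dots,1)$, where $\nu>0$ is a small constant. Taking the largest $\ell$ with $\nu\epsilon>\delta q^{-\ell}$ gives $\Omega((1+\log(\epsilon/\delta))^d)$ moves. Since $e^Ty$ decreases, $\|y\|=\mathcal O(\nu\epsilon)$ throughout.

*Step 2: the moves are iterations.* Let $g=(b\epsilon e,-2\epsilon)$. For small $\nu$, each move has length at most $\lambda\|g\|$. Its displacement in $(y,z)$, with $z$ fixed, can therefore be written as $-\alpha p$. Here $\alpha\in\{1,\beta,\dots\}$, the vector $p$ is a positive multiple of $(u_j,0)$, and $\|p\|/\|g\|\in[\lambda,\lambda/\beta]$. By the choice of $b$, this direction is allowed. All its trial points have $y\in[0,Y\epsilon]^{d+1}$, for a constant $Y$.

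Fix a smooth nondecreasing $\varphi$ that is the identity on $[0,Y]$ and whose derivative has compact support. Fix a smooth even $\chi$, nonincreasing on $[0,\infty)$, with $\chi(0)=1$ and $\chi=0$ on $[1,\infty)$. Put
$$V(y)=b\epsilon^2\sum_{i=1}^{d+1}e^i\varphi(y^i/\epsilon),\qquad f_0(y,z)=-2\epsilon z+\chi\Big(\frac{z}{\lambda\epsilon}\Big)V(y).$$
On $[0,Y\epsilon]^{d+1}\times\{0\}$, the function $f_0$ is linear in $y$ and has gradient $g$. By Lemma 4, Algorithm 1 on $f_0$, started at $(y_*,0)$, performs all the moves.

*Step 3: returning to $y_*$.* After the moves, use $D_k=\lambda I$ while $z<\lambda\epsilon$. On the feasible set,
$$\nabla_yf_0\ge0,\qquad-\mathcal O(\epsilon)\le\partial f_0/\partial z\le-2\epsilon.$$
So $y$ does not increase, and $z$ increases by $\mathcal O(\epsilon)$ per step. While $z<\lambda\epsilon$ we have $f_0\ge-2\lambda\epsilon^2$, so (4) shows that this stage is finite. It ends at a point $(y',z')$ with $\|y'\|=\mathcal O(\nu\epsilon)$ and $\lambda\epsilon\le z'=\mathcal O(\epsilon)$.

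At this point the gradient is $(0,-2\epsilon)$ and the active set is empty. Since $K>1$, the direction $p=(y'-y_*,-2\lambda\epsilon)$ is allowed for small $\nu$. Its unit step leads to $(y_*,z_*)$, where $z_*=z'+2\lambda\epsilon\ge3\lambda\epsilon$.

*Step 4: repetition.* Define
$$f(y,z)=H(z)+V(y)\sum_{i\ge0}\chi\Big(\frac{z-iz_*}{\lambda\epsilon}\Big).$$
The summands have disjoint supports, so the gradient is $\mathcal O(\epsilon)$ and the Hessian is $\mathcal O(1)$.

Let $(i+1)z_*\le\bar z$. The function $f(y,z+iz_*)+2\epsilon iz_*$ is at least $f_0(y,z)$ on the feasible set, and it equals $f_0$ near $\{0\le z\le z'\}$. In Steps 2 and 3, up to the arrival at $(y',z')$, accepted trial points thus remain accepted and rejected ones remain rejected. The shift in $z$ does not affect $\omega_k$ or $I_k^+$, because $\partial f/\partial z<0$ at these iterates.

The final unit step has $A_k=4\lambda\epsilon^2$. It decreases $f$ by $4\lambda\epsilon^2-b\epsilon e^Ty_*$, so it is accepted for small $\nu$. The run therefore passes from $(y_*,iz_*)$ to $(y_*,(i+1)z_*)$ and performs all the moves on the way. This happens $\lfloor\bar z/z_*\rfloor=\Omega(\epsilon^{-2})$ times. ∎

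Theorems 1–3 together prove (2). In particular, when $K>2\tau+1$, the order $\epsilon^{-3}$ is exact for the width $\delta=\epsilon^2$.

**Remark 2.** Since $K_9>3\tau>2\tau+1$, the exponent $d$ in (2) is at most $8$. As $\tau\downarrow1$ we have $K_8\to\sqrt8<3$, so every exponent from $0$ to $8$ occurs.

**Remark 3.** The counted iterations can all be made projected Newton steps. There are finitely many of them, and their iterates are distinct. For each one, add to $f$ the term
$$\tfrac12(x-x_k)^T\big(D_k^{-1}-\nabla^2f(x_k)\big)(x-x_k)\,\chi\big(\|x-x_k\|^2/r^2\big).$$
For small $r$, the supports are disjoint and contain no trial point other than their centers. Values at trial points and gradients at iterates are unchanged, and the new Hessian at $x_k$ is $D_k^{-1}$. The function changes by $\mathcal O(r^2)$, its gradient by $\mathcal O(r)$ and its Hessian by $\mathcal O(1)$. So Assumption 1 still holds, with a larger $L_0$. The modification need not preserve convexity, and it gives no uniform Lipschitz bound on the Hessian.

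## 6 Scaled two-metric projection

The scaled method of [2] replaces $p_k$ by $S_kD_kS_kg_k$. The proof of its $\mathcal O(\epsilon^{-2})$ bound uses the width only through $\delta_k\le1$. In the setting of Theorem 3(b) or (c), scaling therefore improves the worst-case order when $\delta/\epsilon\to0$. For $\delta=\epsilon$ it does not, and it can make an easy problem as slow as the worst case.

**Proposition 1.** *Let $\sigma\le1/2$, $\epsilon\le1/4$ and $n=\lfloor1/(4\epsilon^2)\rfloor$. Take $f(x)=\|x\|^2/2$, $x_0=n^{-1/2}(1,\dots,1)$ and $D_k=I$. Then Algorithm 1 stops after one iteration, while the scaled method needs at least $n/4=\Omega(\epsilon^{-2})$.*

*Proof.* In Algorithm 1, $x_0(1)=0$ and (3) reads $1/2\ge\sigma$.

In the scaled method, all entries of $x_k$ have a common value $s_k\le n^{-1/2}$. Per entry, the unit step decreases $f$ by $s_k^4-s_k^6/2\ge\sigma s_k^4$, so it is accepted. Thus $s_{k+1}=s_k(1-s_k^2)$, and $ns_k^2\ge(1-1/n)^{2k}>1/2$ for $k<n/4$. For these $k$,
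$$\|S_kg_k\|=\sqrt n\,s_k^2>\frac{1}{2\sqrt n}\ge\epsilon.\qquad∎$$

## 7 Conclusion

When the width of the active set equals the tolerance, the original two-metric projection method has complexity $\mathcal O(\epsilon^{-2})$, which improves the $\mathcal O(\epsilon^{-3})$ bound of [2]. For narrower active sets, and under the conditions stated with (2), small stepsizes cost an integer power of $1+\log(\epsilon/\delta)$ when $K<2\tau+1$. They cost the full factor $\epsilon/\delta$ when $K>2\tau+1$.

We have not determined the exact order at the critical values $K=K_j$ and $K=2\tau+1$, or for $\sigma\ge\beta$. It also remains open whether the logarithmic lower bounds hold when $\lambda_{\max}/\lambda_{\min}=\kappa$.
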